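\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\mm}{\mathbf{M}}
\newcommand{\mmh}{\widehat{\mathbf{M}}}
\newcommand{\ma}{\mathbf{A}}
\newcommand{\mb}{\mathbf{B}}
\newcommand{\mc}{\mathbf{C}}
\newcommand{\md}{\mathbf{D}}
\newcommand{\me}{\mathbf{E}}
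\newcommand{\mg}{\mathbf{G}}
\newcommand{\mh}{\mathbf{H}}
\newcommand{\mj}{\mathbf{J}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mq}{\mathbf{Q}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mv}{\mathbf{V}}
\newcommand{\mx}{\mathbf{X}}
\newcommand{\my}{\mathbf{Y}}
\newcommand{\mz}{\mathbf{Z}}
\newcommand{\id}{\mathbf{I}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\sgn}{sgn}

\title{Exact Min-Plus Matrix Completion under Arbitrary Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that in the min-plus (tropical) semiring, a rank bound alone suffices to predict most entries of a matrix exactly, however the entries are sampled. Let $\mm_{ij}=\min_k(\ma_{ik}+\mb_{jk})$ be an $m\times n$ integer matrix, where each row of $\ma$ and $\mb$ has at most $h$ finite entries. This covers all matrices of min-plus rank $h$, and the distance matrices of weighted graphs with hub labels of size $h$. We give a polynomial-time algorithm which predicts entries in an adversarial order and makes $O(h^2(m+n))$ mistakes. Hence $O(h^2(m+n))$ samples from any distribution on entries give exact answers on $99\%$ of that distribution. Finding the factors is NP-hard, and the bounds available from earlier efficient predictors grow exponentially with the bit length of the entries. Our bound does not depend on the bit length.

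We also give a version which runs in time nearly linear in $m+n$, and a low-degree lower bound indicating that the factor $h^2$ is needed by efficient algorithms. The method extends to ordinary arithmetic. It predicts any positive matrix of nonnegative rank $r$ to entrywise \emph{relative} error $\eps$ with $O(r^2(m+n)/\eps^2)$ mistakes, and it removes the bounded-entries assumption from online prediction of real low-rank matrices.
\end{abstract}

\section{Introduction}\label{sec:intro}

Matrix completion asks for the hidden entries of a structured matrix $\mm\in\R^{m\times n}$, given roughly as many entries as $\mm$ has parameters. The classical guarantees for exact recovery assume that $\mm$ has low rank, that its row and column spans are incoherent, and that the observed positions are uniformly random \cite{CR09,Rec11}. Kelner, Li, Liu, Sidford, and Tian \cite{KLLST23} asked what remains possible when a rank bound is the only structure. Write $N:=m+n$. They showed that $N^{1+o(1)}r$ uniformly random entries suffice to recover any rank-$r$ matrix to high precision on $99\%$ of its rows and columns, in about the time needed to check the answer. We take up their question for the notion of rank which governs shortest paths, and find that there the assumption on the sampling can be removed as well.

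\paragraph{Min-plus structure.} One of the applications motivating \cite{KLLST23} is the inference of network distances from a few measurements \cite{MJGP19}. Distance matrices seldom have low rank: even that of a path has full rank. They often do have a small factorization of the form
\begin{equation}\label{eq:minplus}
\mm_{ij}=\min_{k\in[r]}\,(\ma_{ik}+\mb_{jk}),\qquad \ma_{ik},\mb_{jk}\in\R\cup\{\infty\}.
\end{equation}
The least possible $r$ is the \emph{min-plus rank}, or Barvinok rank, of $\mm$ \cite{DSS05}. We say that $\mm$ has \emph{width} at most $h$ if \eqref{eq:minplus} holds with at most $h$ finite entries in each row of $\ma$ and $\mb$, for any $r$. The width is at most the min-plus rank, and it can be much smaller.

A hub labeling of a weighted directed graph with labels of size $h$ \cite{CHKZ03} is a factorization of its distance matrix of width $h$. Thus trees have width $O(\log n)$, graphs of treewidth $k$ have width $O(k\log n)$ \cite{GPPR04}, and standard models of road networks have small width \cite{ADFGW16}. After a change of sign, distances in $\ell_\infty^d$ have width $2d$. After taking logarithms, \eqref{eq:minplus} is also the max-times factor model of data mining \cite{KM19}.

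\paragraph{Performance of existing methods.} The natural approach is to fit factors to the observations. This is NP-hard at a fixed rank even if all entries are known \cite{Shi14}, and so is fitting a tree metric to a partial matrix \cite{FKW95}. General-purpose matrix predictors avoid fitting factors and allow arbitrary sampling \cite{SS05,HKS12,HPP16}, but they work at low precision. If the entries lie in $\{0,\dots,W\}$, one can run a binary predictor for each threshold $\mm_{ij}\le z$ and obtain exact answers from $\tO(Wh^2N)$ samples. Once the entries have $\log N$ bits, this exceeds the size of the matrix. We are led to three questions.
\begin{enumerate}
\item Can a matrix of small width be completed exactly on most entries, in polynomial time, from a number of samples linear in $N$ and under an arbitrary sampling distribution?\label{q:exact}
\item Can this be done in about the time it takes to check the output on the samples?\label{q:time}
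\item Does such a method say anything new about factorizations in ordinary arithmetic?\label{q:ordinary}
\end{enumerate}

\subsection{Our results}\label{ssec:results}

We answer all three questions affirmatively. Most of our results hold in the online model, where an adversary repeatedly names a position, the algorithm predicts the entry, and the entry is then revealed.

\paragraph{Exact completion without further structure.} Our main result answers Question~\ref{q:exact}.

\begin{theorem}[informal, see Theorem~\ref{thm:exact} and Corollary~\ref{cor:pac}]\label{thm:exact-inf}
Let $\mm\in\{0,\dots,W\}^{m\times n}$ have width at most $h$. There is an online algorithm, running in time $\mathrm{poly}(N,\log W)$ per round, which with high probability predicts every requested entry exactly, except in $O(h^2N)$ rounds. Given $O(h^2N/\eps)$ entries drawn from any distribution $\cD$, it yields $\mmh$ with
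\[\Pr_{(i,j)\sim\cD}\big[\mmh_{ij}\ne\mm_{ij}\big]\le\eps.\]
\end{theorem}

For constant $h$ these bounds are optimal up to constant factors. As an application, the distances in an unknown weighted graph of treewidth $k$ can be predicted exactly with $O(k^2n\log^2n)$ mistakes, with no knowledge of its edges and no bound on its degrees. To our knowledge, no polynomial-time algorithm with a subquadratic mistake bound was known even for weighted trees.

The algorithm tolerates noise. Each arbitrarily corrupted observation costs $O(h)$ further mistakes. If every observation is off by at most $\Delta$, it predicts the observations to within $(1+\eps)\Delta$ in all but $O(h^2N/\eps^2)$ rounds (Theorem~\ref{thm:noise}).

Unlike in \cite{KLLST23}, the wrong entries need not lie in a few rows and columns. This is unavoidable. A permutation matrix has width at most $2\lceil\log_2n\rceil+1$, since two distinct indices differ in some bit. If the permutation is random, then $o(n^2)$ uniform samples leave almost all of its ones unlocated, and there is one in every row and column.

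\paragraph{Nearly-linear time.} At the price of logarithmic factors, we also answer Question~\ref{q:time}.

\begin{theorem}[informal, see Theorem~\ref{thm:fast}]
The guarantee of Theorem~\ref{thm:exact-inf} for $\cD$ can be achieved from $S=\tO(h^2N/\eps)$ samples in time $\tO(h^2S)$. The output stores $\tO(h^2)$ bits per row and column, and evaluates an entry in time $\tO(h^2)$.
\end{theorem}

\paragraph{Ordinary arithmetic.} The predictors of \cite{SS05,HKS12} have additive error proportional to the largest entry. This says nothing about most entries of a matrix whose magnitudes vary widely, such as a table of probabilities. The next result, which answers Question~\ref{q:ordinary}, measures errors at the scale of each entry, or of its row and column.

\begin{theorem}[informal, see Theorems~\ref{thm:nonneg} and~\ref{thm:real}]\label{thm:ord-inf}
There are polynomial-time online algorithms with the following guarantees.
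\begin{enumerate}
\item If $\mm$ is positive and has nonnegative rank $r$, then all but $O(r^2N/\eps^2)$ predictions are within a factor $e^{\pm\eps}$ of the truth.
\item If $\mm$ is real and has rank $r$, then simultaneously for all positive $\alpha,\beta$ of polynomial bit length with $|\mm_{ij}|\le\alpha_i\beta_j$, the predictions $\hat y_t$ for positions $(i_t,j_t)$ satisfy
\[\sum_{t\le T}\min\Big\{1,\Big(\frac{\hat y_t-\mm_{i_tj_t}}{\alpha_{i_t}\beta_{j_t}}\Big)^2\Big\}=\tO\big(\sqrt{rNT}\big).\]
\end{enumerate}
\end{theorem}

\paragraph{Dependence on the width.} With unlimited computation, $\widetilde\Theta(hN)$ mistakes are necessary and sufficient. We give evidence that the second factor of $h$ is the price of efficiency.

\begin{theorem}[informal, see Theorem~\ref{thm:lower}]
For every fixed $h\ge2$ there is a random $n\times n$ binary matrix of width $h$ with the following property. Given $(h-1)^2n/8$ uniformly random entries, no polynomial of degree at most $n/h^4$ strongly separates it from a matrix of independent bits.
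\end{theorem}

This lower bound concerns width. For min-plus rank $r$, our algorithm attains the nearly optimal bound $\tO(rN)$ when the rows of the factors are independently and randomly permuted (Appendix~\ref{app:random}). We leave open whether $\tO(rN)$ is efficiently attainable for all matrices of min-plus rank $r$.

\begin{figure}[h]
\centering\small
\begin{tabular}{|c|c|c|c|c|}
\hline
Algorithm & Structure & Sampling & Samples & Accuracy\\ \hline
\cite{KLLST23} & rank $r$ & uniform & $rN^{1+o(1)}$ & high precision\\
\cite{SS05,HKS12} & rank $r$, bounded & arbitrary & $rN/\eps^2$ & additive $\eps$\\
\cite{HKS12,HPP16}, per threshold & width $h$ & arbitrary & $Wh^2N$ & exact\\
Theorem~\ref{thm:exact-inf} & width $h$ & arbitrary & $h^2N$ & exact\\
Theorem~\ref{thm:ord-inf} & nonnegative rank $r$ & arbitrary & $r^2N/\eps^2$ & relative $\eps$\\ \hline
\end{tabular}
\caption{Guarantees on all but a small constant fraction of the entries, without incoherence. Logarithmic factors are omitted from the first three rows.}
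\end{figure}

\subsection{Related work}\label{ssec:related}

For ordinary rank, recent work has sharpened the sample complexity under incoherence and uniform sampling \cite{CLY26,Har26}, and has allowed an adversary to raise the sampling probabilities \cite{KLLST24}. Under arbitrary sampling, \cite{HKKMS23} identify a large set of entries which can be completed to constant accuracy. Our results for ordinary rank depend polynomially on $1/\eps$, so they do not subsume the high-precision guarantee of \cite{KLLST23}.

The algorithms we know for min-plus completion are heuristics \cite{KM19,OKOC21}. Bernstein \cite{Ber17} characterizes the sets of positions on which arbitrary values extend to a tree metric. Graph reconstruction from distance queries \cite{KMZ18,BG26} is a different problem: the graph is unweighted and has bounded degree, and the algorithm chooses the pairs.

The closest work is on online matrix prediction \cite{HKS12,HPP16} and online local learning \cite{Chr14,ACLR15}. In the latter, each row and column has a hidden label from an alphabet of size $q$. The best efficient regret bound is $O(\sqrt{qNT})$, and \cite{ACLR15} give evidence that a polynomial dependence on $q$ is necessary in general. We show that it disappears for the payoffs arising here, which depend only on the sum of two labels.

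Our proofs use several known tools. The log-determinant regularizer is due to Christiano \cite{Chr14}. Splitting a shift-invariant semidefinite relaxation by frequency is familiar from alignment problems \cite{BCSZ14}, and sampling the frequencies of a kernel is due to Rahimi and Recht \cite{RR07}. We find large Fourier coefficients as in \cite{KM93,Man95}. The fast algorithm combines boosting \cite{FS97}, matrix multiplicative weights \cite{AK16}, and Gaussian rounding \cite{CW04}.

\subsection{Overview of approach}\label{ssec:approach}

\paragraph{Predicting a histogram.} The method of \cite{KLLST23} gains precision by subtracting its current estimate and repeating. This is unavailable to us, because subtraction does not preserve min-plus structure. We instead learn the histogram of the terms in \eqref{eq:minplus},
\[s^\star(i,j,z)=\tfrac1h\,\big|\{k:\ma_{ik}+\mb_{jk}=z\}\big|.\]
The entry $\mm_{ij}$ is the first $z$ at which $s^\star$ is nonzero. So knowing the histogram to the low accuracy $1/(4h)$ determines $\mm_{ij}$ exactly. Every wrong prediction reveals a point where our histogram is inaccurate. If we predict too low, we placed mass where there is none. If we predict too high, we missed the mass at $\mm_{ij}$.

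\paragraph{One learner per frequency.} The histogram has exponentially many bins, and we cannot learn them one at a time. At frequency $\theta$, its Fourier transform in $z$ is the matrix
\[\tfrac1h\textstyle\sum_ke^{-\ii\theta\ma_{ik}}\,e^{-\ii\theta\mb_{jk}}.\]
This is a matrix of inner products of vectors of norm at most one, however large the factors are. Such matrices can be predicted with regret $O(\sqrt{NT})$. We run a separate learner for every frequency, and every mistake updates all of them. Fourier inversion \emph{averages} their regrets, so the number of frequencies does not enter the bound. Each mistake adds $\Omega(1/h)$ to the regret, which gives $T=O(h^2N)$.

\paragraph{Implicit computation.} We never store the learners. The state of any one of them can be recomputed from the list of past mistakes. This gives query access to the Fourier transform of our histogram, which is enough to find its heavy bins in time polynomial in $\log W$.

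\paragraph{Changing the frequencies.} If $\theta$ has the Cauchy distribution, the histogram is smoothed by the kernel $e^{-|z|}$. To the left of all the terms, the smoothed histogram equals $\frac{e^z}{h}\sum_ke^{-\ma_{ik}}e^{-\mb_{jk}}$. It therefore first reaches $1/h$ at minus the logarithm of an ordinary matrix product. In this way the same algorithm learns nonnegative factorizations to relative error.

\section{Preliminaries}\label{sec:prelims}

\paragraph{General notation.} Throughout, $N=m+n$ and $\ii=\sqrt{-1}$. The notation $\tO$ hides polylogarithmic factors in $N$, $W$, and the other parameters, including the inverse accuracy and failure probability. We write $\one_z$ and $\one_I$ for the indicator functions of a point $z$ and a set $I$. The largest modulus of an entry of $\mx$ is $\|\mx\|_{\max}$.

\paragraph{Matrices.} Let $\cK$ be the set of $N\times N$ Hermitian positive semidefinite matrices with unit diagonal. For $\mx\in\cK$, $i\in[m]$, and $j\in[n]$, we write $\mx[i,j]:=\mx_{i,m+j}$. Note that $|\mx[i,j]|\le1$.

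\begin{fact}\label{fact:gram}
If $\{f_i\}_{i\in[m]}$ and $\{g_j\}_{j\in[n]}$ are complex vectors of norm at most $1$, then some $\mx\in\cK$ has $\mx[i,j]=\sum_kf_{ik}g_{jk}$ for all $i,j$.
\end{fact}
\begin{proof}
Take the Gram matrix of the vectors $f_i$ and $\bar g_j$, and raise its diagonal entries to $1$.
\end{proof}

\paragraph{Factorizations.} In \eqref{eq:minplus}, call $k$ \emph{tight} for $(i,j)$ if it attains the minimum. Our algorithms need only the following relaxation of width.

\begin{definition}[Effective width]\label{def:width}
A real matrix $\mm$ has \emph{effective width} at most $h$ if it has a factorization \eqref{eq:minplus} and nonnegative weight vectors $u_i,v_j\in\R^r$ of Euclidean norm at most $1$ such that
\[\sum_{k\textup{ tight for }(i,j)}u_{ik}v_{jk}\ge\frac1h\quad\text{for all }i,j.\]
\end{definition}

A matrix of width $h$ has effective width at most $h$: put weight $h^{-1/2}$ on each finite entry. Every matrix has width at most $\min(m,n)$, so we assume $1\le h\le N$.

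\begin{lemma}\label{lem:round}
Let $\mm\in[0,W]^{m\times n}$ have effective width at most $h$. There are nonnegative $u_i,v_j$ of norm at most $1$, and integers $a_{ik},b_{jk}\in[0,W+1]$, such that for all $i,j$:
\begin{enumerate}
\item $a_{ik}+b_{jk}>\mm_{ij}-1$ whenever $u_{ik}v_{jk}>0$;
\item the indices $k$ with $|a_{ik}+b_{jk}-\mm_{ij}|<1$ have total weight $\sum u_{ik}v_{jk}\ge1/h$.
\end{enumerate}
\end{lemma}
\begin{proof}
Discard the indices $k$ which are never tight. For each remaining $k$, subtract $\min_i\ma_{ik}$ from column $k$ of $\ma$ and add it to column $k$ of $\mb$. Now $\ma\ge0$, and $\mb\ge0$ because $\mm\ge0$. An entry of $\ma$ or $\mb$ which exceeds $W$ occurs in no tight term, so we give it weight zero and an arbitrary integer value in $[0,W+1]$. For the other entries let $a_{ik}=\lfloor\ma_{ik}\rfloor$ and $b_{jk}=\lceil\mb_{jk}\rceil$. This changes each sum by less than $1$.
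\end{proof}

If $\mm$ is an integer matrix, the two conditions on the sums read $a_{ik}+b_{jk}\ge\mm_{ij}$ and $a_{ik}+b_{jk}=\mm_{ij}$.

\paragraph{Observation model.} In the online model $\mm$ is fixed, and the positions may depend on everything the algorithm has done. In the distributional model we receive triples $(i,j,\mm_{ij})$, with the positions drawn independently from an unknown distribution $\cD$. The algorithms are given the parameters $h$ and $W$, or their analogues, and nothing else about $\mm$.

\paragraph{Frequencies.} Let $q$ be the smallest power of two exceeding $2W+6$, and let $\omega_q$ be uniform on $\{2\pi\ell/q:0\le\ell<q\}$. For an integer $z$, the average $\E_{\theta\sim\omega_q}e^{\ii\theta z}$ is $1$ if $q$ divides $z$, and $0$ otherwise.

\section{Learning scores}\label{sec:scores}

In this section we give the subroutine behind all of our online algorithms. It learns functions of the following kind.

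\begin{definition}[Score]\label{def:score}
Let $\omega$ be a probability distribution on $\R$. An \emph{$\omega$-score} is a function
\[s(i,j,z)=\re\,\E_{\theta\sim\omega}\big[\mx^\theta[i,j]\,e^{\ii\theta z}\big],\]
where $\theta\mapsto\mx^\theta\in\cK$ is measurable.
\end{definition}

Scores take values in $[-1,1]$. An \emph{update} is a triple $(i_t,j_t,\pi_t)$, where $\pi_t:\R\to\R$ is finitely supported and $\sum_z|\pi_t(z)|\le1$. Given a step size $\eta>0$ and a sequence of updates, define
\begin{equation}\label{eq:ftrl}
g_t^\theta(\mx):=\re\Big(\mx[i_t,j_t]\sum_z\pi_t(z)e^{\ii\theta z}\Big),\qquad
\mx_t^\theta:=\operatorname*{argmax}_{\mx\in\cK}\Big\{\ln\det(\id+\mx)+\eta\sum_{t'<t}g_{t'}^\theta(\mx)\Big\}.
\end{equation}
Let $s_t$ be the $\omega$-score given by the matrices $\mx_t^\theta$. The \emph{gap} of update $t$ with respect to a score $s$ is
\[\gap_t(s):=\sum_z\pi_t(z)\big(s(i_t,j_t,z)-s_t(i_t,j_t,z)\big).\]

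\begin{proposition}\label{prop:learn}
For every $\omega$, every sequence of $T$ updates, and every $\omega$-score $s$,
\begin{equation}\label{eq:regret}
\sum_{t\le T}\gap_t(s)\le\frac N\eta+2\eta T.
\end{equation}
In particular, suppose $\eta=\gamma/4$, all gaps are at least $\gamma-1$, and all but $K$ gaps are at least $\gamma$. Then
\begin{equation}\label{eq:margin}
T\le\frac{8N}{\gamma^2}+\frac{2K}{\gamma}.
\end{equation}
\end{proposition}

In Section~\ref{ssec:lift} we show that factorizations give rise to scores. We prove Proposition~\ref{prop:learn} in Section~\ref{ssec:regret}, and show how to evaluate $s_t$ in Section~\ref{ssec:eval}.

\subsection{From factorizations to scores}\label{ssec:lift}

\begin{lemma}\label{lem:lift}
Let $\phi(x)=\re\,\E_{\theta\sim\omega}[c(\theta)e^{\ii\theta x}]$ with $|c(\theta)|\le1$. For all real $a_{ik},b_{jk}$, and all real vectors $u_i,v_j$ of norm at most $1$, the function
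\[s(i,j,z)=\sum_ku_{ik}v_{jk}\,\phi(z-a_{ik}-b_{jk})\]
is an $\omega$-score.
\end{lemma}
\begin{proof}
For each $\theta$, apply Fact~\ref{fact:gram} with $f_{ik}=c(\theta)u_{ik}e^{-\ii\theta a_{ik}}$ and $g_{jk}=v_{jk}e^{-\ii\theta b_{jk}}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:learn}}\label{ssec:regret}

We use a complex version of the strong concavity bound behind \cite{Chr14,ACLR15}.

\begin{lemma}\label{lem:concave}
Let $\Psi(\mx)$ be $\ln\det(\id+\mx)$ plus a real-linear function, and let $\mx_0$ maximize $\Psi$ over $\cK$. Then $\Psi(\mx)\le\Psi(\mx_0)-\frac18\|\mx-\mx_0\|_{\max}^2$ for all $\mx\in\cK$.
\end{lemma}
\begin{proof}
Fix $\mx'\in\cK$ and let $\my=\id+\mx'$. The second derivative of $\Psi$ at $\mx'$ in a Hermitian direction $\me$ is $-\|\me'\|_{\mathrm F}^2$, where $\me'=\my^{-1/2}\me\my^{-1/2}$. Each column of $\my^{1/2}$ has squared norm $2$, so the identity $\me=\my^{1/2}\me'\my^{1/2}$ gives $\|\me\|_{\max}\le2\|\me'\|_{\mathrm F}$. Hence the second derivative is at most $-\frac14\|\me\|_{\max}^2$. Integrate along the segment from $\mx_0$ to $\mx$, on which the initial derivative is nonpositive.
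\end{proof}

The lemma also shows that $\mx_t^\theta$ is unique and continuous in $\theta$.

\begin{proof}[Proof of Proposition~\ref{prop:learn}]
Fix $\theta$, and let $\Phi_t$ be the maximum value in \eqref{eq:ftrl}. Since $\Tr(\id+\mx)=2N$, we have $0\le\ln\det(\id+\mx)\le N\ln2$ on $\cK$, so $\Phi_1\le N$. The function $g_t^\theta$ is $1$-Lipschitz in $\|\cdot\|_{\max}$. By Lemma~\ref{lem:concave},
\[\Phi_{t+1}\le\Phi_t+\eta g_t^\theta(\mx_t^\theta)+\max_{x\ge0}\Big(\eta x-\frac{x^2}8\Big)=\Phi_t+\eta g_t^\theta(\mx_t^\theta)+2\eta^2.\]
If $\mx^\theta$ are the matrices defining $s$, then $\Phi_{T+1}\ge\eta\sum_{t\le T}g_t^\theta(\mx^\theta)$. Therefore
\[\sum_{t\le T}\big(g_t^\theta(\mx^\theta)-g_t^\theta(\mx_t^\theta)\big)\le\frac N\eta+2\eta T.\]
This holds for every $\theta$. The average of the $t$-th summand over $\theta\sim\omega$ is $\gap_t(s)$, which proves \eqref{eq:regret}. Under the further assumptions, $\gamma T-K\le4N/\gamma+\gamma T/2$, which is \eqref{eq:margin}.
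\end{proof}

\subsection{Evaluating scores}\label{ssec:eval}

For a given $\theta$, the program \eqref{eq:ftrl} maximizes a concave Lipschitz function. In the off-diagonal coordinates, $\cK$ contains the Frobenius ball of radius $1$ around $\id$ and lies in the ball of radius $N$. The ellipsoid method therefore finds a nearly optimal point, and by Lemma~\ref{lem:concave} this point is entrywise close to $\mx_t^\theta$. The same lemma shows that finite precision in the coefficients suffices. So we can compute $\mx_t^\theta$ to any inverse polynomial accuracy, in time polynomial in $N$ and the length of the list of updates.

By sampling $\theta$ and applying Hoeffding's inequality, we can then estimate any single value $s_t(i,j,z)$ in polynomial time. For $\omega_q$ we need all $q$ values at once. We obtain them by the search of \cite{KM93,Man95}, whose proof we include.

\begin{lemma}\label{lem:decode}
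Let $\omega=\omega_q$ and $\xi,\delta\in(0,1)$, and fix $i,j,t$. Using $\mathrm{poly}(\log q,1/\xi,\log(1/\delta))$ evaluations of \eqref{eq:ftrl}, we can list the nonzero values of a function $\tilde s$ which, with probability at least $1-\delta$, satisfies $|\tilde s(z)-s_t(i,j,z)|\le\xi$ for all $z\in\{0,\dots,q-1\}$.
\end{lemma}
\begin{proof}
Let $F(\theta)=\mx_t^\theta[i,j]$ on the support of $\omega_q$, viewed as a cyclic group, and let $\hat F(z)=\E_\theta[F(\theta)e^{\ii\theta z}]$. Then $s_t(i,j,z)=\re\hat F(z)$, and $\sum_z|\hat F(z)|^2\le1$ by Parseval's identity. Let $2^\ell\le q$, and let $\theta'$ be an independent uniformly random multiple of $2\pi/2^\ell$. Expanding $F$ in characters gives
\[\sum_{z\equiv a\ (\mathrm{mod}\ 2^\ell)}|\hat F(z)|^2=\E_{\theta,\theta'}\big[F(\theta+\theta')\overline{F(\theta)}e^{\ii a\theta'}\big].\]
As $|F|\le1$, we can estimate the mass of any residue class to within $\xi^2/4$ by sampling. For $\ell=1,\dots,\log_2q$, split each surviving class in two, and keep the classes whose estimate is at least $\xi^2/2$. If the estimates are accurate, at most $4/\xi^2$ classes survive at each level, and every $z$ with $|\hat F(z)|\ge\xi$ survives to the end. We abort if more classes survive. Finally, estimate $\re\hat F(z)$ to within $\xi$ at each survivor, and set $\tilde s=0$ elsewhere.
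\end{proof}

\section{Matrix completion algorithms}\label{sec:algos}

\subsection{Main result}\label{ssec:exact}

\begin{algorithm}[ht]
\caption{$\mathsf{MinPlusPredict}(h,W,\delta)$}\label{alg:main}
\DontPrintSemicolon
$\omega\gets\omega_q$, $\gamma\gets\frac1{4h}$, $\eta\gets\frac\gamma4$\;
\For{$t=1,2,\dots$}{
\For{$(i,j)\in[m]\times[n]$}{
$\tilde s\gets$ output of Lemma~\ref{lem:decode} with accuracy $\gamma$ and failure probability $\frac{\delta}{2mnt^2}$\;
$\mmh_{ij}\gets$ least $z\in\{0,\dots,W\}$ with $\tilde s(z)\ge2\gamma$, or $W$ if there is none\;
}
Predict with $\mmh$ until a position $(i,j)$ has revealed value $y\ne\hat y:=\mmh_{ij}$\;
Record the update $(i,j,-\one_{\hat y})$ if $\hat y<y$, and $(i,j,\one_y)$ if $\hat y>y$\;
}
\end{algorithm}

\begin{theorem}\label{thm:exact}
Let $\mm\in\{0,\dots,W\}^{m\times n}$ have effective width at most $h$. Suppose the revealed values lie in $\{0,\dots,W\}$ and equal the entries of $\mm$ in all but $K$ rounds. With probability at least $1-\delta$, Algorithm~\ref{alg:main} makes at most
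\[128h^2N+8hK\]
mistakes. Its $t$-th iteration takes time $\mathrm{poly}(N,t,\log W,\log(1/\delta))$ to compute $\mmh$.
\end{theorem}
\begin{proof}
The runtime follows from Section~\ref{ssec:eval}. By a union bound, all calls to Lemma~\ref{lem:decode} succeed with probability at least $1-\delta$, and we assume that they do. Take weights and integers from Lemma~\ref{lem:round}, and apply Lemma~\ref{lem:lift} with $c=1$. All sums $a_{ik}+b_{jk}$ lie in $[0,2W+2]$, so we obtain an $\omega_q$-score satisfying
\begin{equation}\label{eq:star}
s^\star(i,j,z)=\sum_{k:\ a_{ik}+b_{jk}=z}u_{ik}v_{jk}\qquad\text{for integers }-1\le z\le W.
\end{equation}
This is zero for $z<\mm_{ij}$, and at least $1/h=4\gamma$ for $z=\mm_{ij}$.

Consider a mistake in a round with $y=\mm_{ij}$. If $\hat y<y$, then $\hat y<W$, so $\tilde s(\hat y)\ge2\gamma$. Thus $s_t(i,j,\hat y)\ge\gamma$ while $s^\star(i,j,\hat y)=0$, and the update has gap at least $\gamma$. If $\hat y>y$, then $\tilde s(y)<2\gamma$. Thus $s_t(i,j,y)\le3\gamma$ while $s^\star(i,j,y)\ge4\gamma$, and again the gap is at least $\gamma$.

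In a corrupted round the same bounds on $s_t$ hold, and $0\le s^\star\le1$ at the point of the update. The gap is then at least $\min(\gamma-1,-3\gamma)=\gamma-1$. The conclusion follows from \eqref{eq:margin}.
\end{proof}

A standard online-to-batch argument (cf.\ \cite{Lit89}) gives the distributional guarantee.

\begin{corollary}\label{cor:pac}
Let $\mm$ be as in Theorem~\ref{thm:exact}, and let $\cD$ be any distribution on $[m]\times[n]$. From $S=O((h^2N+\log(1/\delta))/\eps)$ samples we can compute $\mmh$, in time $\mathrm{poly}(S,\log W)$, such that $\Pr_{\cD}[\mmh_{ij}\ne\mm_{ij}]\le\eps$ with probability at least $1-\delta$.
\end{corollary}
\begin{proof}
Run Algorithm~\ref{alg:main} on the samples with failure probability $\delta/2$. Let $p_\tau$ be the error under $\cD$ of the matrix in use when sample $\tau$ arrives, and let $Z_\tau$ indicate a mistake on that sample. Conditioned on the past, $\E e^{-Z_\tau}=1-(1-e^{-1})p_\tau\le e^{-p_\tau/2}$. So $\exp(\sum_\tau(p_\tau/2-Z_\tau))$ has mean at most $1$. By Markov's inequality and Theorem~\ref{thm:exact}, with probability at least $1-\delta$ we have $\sum_\tau p_\tau\le256h^2N+2\ln(2/\delta)$. Output the entrywise median of the $S$ matrices. It is wrong only where at least half of them are wrong, so its error is at most $\frac2S\sum_\tau p_\tau$.
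\end{proof}

\subsection{Noisy observations}

\begin{theorem}\label{thm:noise}
Let $\mm\in[0,W]^{m\times n}$ have effective width at most $h$, and let $\Delta\in(0,W]$ and $\eps\in(0,1)$ be given. Suppose the revealed values $y$ lie in $[0,W]$ and satisfy $|y-\mm_{ij}|\le\Delta$ in all but $K$ rounds. There is an online algorithm which, with probability at least $1-\delta$, has $|\hat y-y|\le(1+\eps)\Delta$ in all but $O(h^2N/\eps^2+hK/\eps)$ rounds. Its time per round is $\mathrm{poly}(N,K,1/\eps,\log(W/\Delta),\log(1/\delta))$.
\end{theorem}
\begin{proof}
Rescale so that $\Delta=\lceil1/\eps\rceil$, and then replace $W$ by $\lceil W\rceil+\Delta+1$. Let $w=2\Delta+2$. Predict as in Algorithm~\ref{alg:main}, with $\gamma=1/(4hw)$, and update as follows. If $\hat y\le y-\Delta-1$, use $\pi=-\one_{\hat y}$. If $\hat y\ge y+\Delta+1$, use $\pi=\frac1w\one_I$, where $I$ is the set of nonnegative integers at distance less than $\Delta+1$ from $y$. Note that $|I|\le w$. In the remaining rounds make no update; there $|\hat y-y|<\Delta+1\le(1+\eps)\Delta$.

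Define $s^\star$ by \eqref{eq:star}, and consider an uncorrupted round. For the first kind of update, $\hat y\le\mm_{ij}-1$, so $s^\star(i,j,\hat y)=0$ by Lemma~\ref{lem:round}, while $s_t(i,j,\hat y)\ge\gamma$. For the second kind, Lemma~\ref{lem:round} gives $\frac1w\sum_{z\in I}s^\star(i,j,z)\ge4\gamma$, while $s_t(i,j,z)\le3\gamma$ for all $z\in I$. Both gaps are at least $\gamma$. As before, corrupted rounds have gap at least $\gamma-1$, and \eqref{eq:margin} applies.
\end{proof}

\subsection{Nonnegative rank}

\begin{theorem}\label{thm:nonneg}
Let $\mm=\mU\mv^\top$ have entries in $[e^{-L},1]$, where $\mU,\mv$ are nonnegative and have at most $h$ nonzero entries per row. For $\eps\in(0,1)$, there is an online algorithm which, with probability at least $1-\delta$, has $e^{-\eps}\le\hat y/\mm_{ij}\le e^\eps$ in all but $512h^2N/\eps^2$ rounds. Its time per round is $\mathrm{poly}(N,L,1/\eps,\log(1/\delta))$.
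\end{theorem}
\begin{proof}
Let $\omega$ be the standard Cauchy distribution, so $\E e^{\ii\theta x}=e^{-|x|}$. For the nonzero entries of the factors, put $a_{ik}=-\ln\mU_{ik}$ and $b_{jk}=-\ln\mv_{jk}$, with weight $h^{-1/2}$. Give the other entries weight zero. By Lemma~\ref{lem:lift}, $s^\star(i,j,z)=\frac1h\sum_ke^{-|z-a_{ik}-b_{jk}|}$ is an $\omega$-score, where the sum is over $k$ with $\mU_{ik}\mv_{jk}>0$. Let $z^\star=-\ln\mm_{ij}$. No term of the product exceeds $\mm_{ij}$, so $a_{ik}+b_{jk}\ge z^\star$ for all these $k$. Hence
\begin{equation}\label{eq:left}
s^\star(i,j,z)=\frac{e^{z-z^\star}}h\qquad\text{for all }z\le z^\star.
\end{equation}

Set $\gamma=\eps/(8h)$ and $\eta=\gamma/4$. Initially and after each update, estimate $s_t(i,j,z)$ to within $\gamma$ for all $i,j$ and all $z\in\frac\eps8\Z\cap[0,L]$. Let $\hat z$ be the least grid point whose estimate is at least $\frac1h-3\gamma$, or $L$ if there is none, and predict $e^{-\hat z}$.

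If $\hat z<z^\star-\eps$, update with $-\one_{\hat z}$. Here $s_t(i,j,\hat z)\ge\frac1h-4\gamma$. Also $s^\star(i,j,\hat z)\le\frac1h-5\gamma$, by \eqref{eq:left} and $e^{-\eps}\le1-\frac{5\eps}8$. If $\hat z>z^\star+\eps$, update with $\one_{z_0}$, where $z_0$ is the largest grid point not exceeding $z^\star$. Here $s_t(i,j,z_0)\le\frac1h-2\gamma$, while $s^\star(i,j,z_0)\ge\frac1h-\gamma$ by \eqref{eq:left}. Every gap is at least $\gamma$, so \eqref{eq:margin} gives the claim.
\end{proof}

The proof of Corollary~\ref{cor:pac} applies here too, with ``wrong'' meaning off by more than a factor $e^{\eps}$.

\subsection{Real rank with unknown scales}

We use the following consequence of John's theorem.

\begin{fact}[\cite{LMSS07}]\label{fact:john}
If a real matrix has rank at most $r$ and entries in $[-1,1]$, then its entries can be written as $\sqrt r\langle u_i,v_j\rangle$ with real vectors $u_i,v_j$ of norm at most $1$.
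\end{fact}

\begin{theorem}\label{thm:real}
Let $\mm\in\R^{m\times n}$ have rank at most $r$, let $T$ and $L$ be given, and put $\Lambda=2L+\ln T+2$. There is an online algorithm with runtime $\mathrm{poly}(N,T,L,\log(1/\delta))$ for which the following holds with probability at least $1-\delta$. For all vectors $\alpha,\beta$ with entries in $[e^{-L},e^L]$ such that $|\mm_{ij}|\le\alpha_i\beta_j$ for all $i,j$,
\[\sum_{t\le T}\min\Big\{1,\Big(\frac{\hat y_t-\mm_{i_tj_t}}{\alpha_{i_t}\beta_{j_t}}\Big)^2\Big\}=O\big(\sqrt{rNT}\,\log\Lambda\big).\]
\end{theorem}
\begin{proof}
For $p\in\{1,2\}$, let $\phi_p(x)=\min(e^x,2)^p$ when $x\le2\Lambda$, and $\phi_p(x)=2^pe^{2\Lambda-x}$ otherwise. Then $\int|\phi_p|=O(\Lambda)$, and both $\phi_p$ and $\phi_p'$ have total variation $O(1)$. Integration by parts and Fourier inversion give
\[\phi_p(x)=\int\hat\phi_p(\theta)e^{\ii\theta x}\,d\theta,\qquad|\hat\phi_p(\theta)|\le C\min\{\Lambda,|\theta|^{-1},\theta^{-2}\},\]
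for a universal constant $C$. This upper bound has integral $\Gamma=O(\log\Lambda)$. Let $\omega$ have density proportional to it, so that Lemma~\ref{lem:lift} applies to $\phi_1/\Gamma$ and $\phi_2/\Gamma$.

Run two copies of \eqref{eq:ftrl} with $\eta=\sqrt{N/T}$, with scores $s_t^{(1)}$ and $s_t^{(2)}$. At position $(i,j)$, define
\[Q_t(y)=2\Gamma\sqrt r\,\sgn(y)\,s_t^{(1)}(i,j,\ln|y|)-\Gamma s_t^{(2)}(i,j,\ln|y|)\]
on the grid $\{\pm e^z:z\in\frac1T\Z,\ |z|\le\Lambda\}$. Predict a grid point $\hat y$ which maximizes $Q_t$ to within $1/T$. Once the entry is revealed, let $y'$ be the grid point nearest to it, and update the two copies with
\[\pi^{(1)}=\tfrac12\big(\sgn(y')\one_{\ln|y'|}-\sgn(\hat y)\one_{\ln|\hat y|}\big),\qquad\pi^{(2)}=\tfrac12\big(\one_{\ln|\hat y|}-\one_{\ln|y'|}\big).\]

Now fix $\alpha,\beta$, and let $\mu_{ij}=\mm_{ij}/(\alpha_i\beta_j)$. By Fact~\ref{fact:john} and Lemma~\ref{lem:lift}, the functions
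\[\frac{\mu_{ij}}{\Gamma\sqrt r}\,\phi_1(z-\ln\alpha_i-\ln\beta_j)\qquad\text{and}\qquad\frac1\Gamma\,\phi_2(z-\ln\alpha_i-\ln\beta_j)\]
are $\omega$-scores. Substituting them into the definition of $Q_t$ gives $\mu_{ij}^2-\ell_t(y)$. Here $\ell_t(y)=(\bar y-\mu_{ij})^2$, and $\bar y$ is $y/(\alpha_i\beta_j)$ clipped to $[-2,2]$. Adding the bounds \eqref{eq:regret} for the two copies, with weights $4\Gamma\sqrt r$ and $2\Gamma$, yields
\[\sum_t\big(\ell_t(\hat y_t)-\ell_t(y_t')\big)\le\sum_t\big(Q_t(y_t')-Q_t(\hat y_t)\big)+18\Gamma\sqrt{rNT}\le1+18\Gamma\sqrt{rNT}.\]
Our choice of grid ensures $\ell_t(y_t')=O(T^{-2})$. Since $|\mu_{ij}|\le1$, the value $\ell_t(\hat y_t)$ is at least the $t$-th summand in the statement.
\end{proof}

\section{Completion in nearly-linear time}\label{sec:fast}

In this section we replace the convex programs by sparse matrix-vector products.

\begin{theorem}\label{thm:fast}
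Let $\mm\in\{0,\dots,W\}^{m\times n}$ have effective width at most $h$, and let $\cD$ be any distribution on $[m]\times[n]$. There is an algorithm which uses $S=\tO(h^2N/\eps)$ samples and $\tO(h^2S)$ time, and with probability at least $1-\delta$ outputs $\mmh$ with $\Pr_\cD[\mmh_{ij}\ne\mm_{ij}]\le\eps$. The output is described by $\tO(h^2N)$ bits, and any entry can be evaluated in time $\tO(h^2)$.
\end{theorem}

In Section~\ref{ssec:groth} we show how to optimize approximately at a single frequency. In Section~\ref{ssec:boost} we use this to fit binary labels by boosting. In Section~\ref{ssec:fastproof} we recover the entries one bit at a time.

\subsection{Optimizing at one frequency}\label{ssec:groth}

\begin{fact}[Matrix multiplicative weights, \cite{AK16}]\label{fact:mmw}
There are a constant $\eta_0>0$ and $T_0=O(\log N)$ with the following property. Let $\mg_1,\dots,\mg_{T_0}$ be Hermitian $N\times N$ matrices of operator norm at most $5$, and let $\mz_t$ be $\exp(\eta_0\sum_{t'<t}\mg_{t'})$ divided by its trace. Then
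\[\lambda_{\max}\Big(\frac1{T_0}\sum_t\mg_t\Big)\le\frac1{T_0}\sum_t\Tr(\mg_t\mz_t)+\frac18.\]
\end{fact}

For $\mc\in\C^{m\times n}$, let $\val(\mc):=\max_{\mx\in\cK}\re\sum_{i,j}\mc_{ij}\mx[i,j]$.

\begin{lemma}\label{lem:groth}
Let $\mc$ have at most $S$ nonzero entries, with $\sum_{i,j}|\mc_{ij}|\le1$, and let $\xi\in(0,1)$. In time $(S+N)\,\mathrm{polylog}(N/\xi)$ we can find $x\in\C^N$ with $\|x\|_\infty\le1$ such that, with probability at least $\frac12$,
\[\re\sum_{i,j}\mc_{ij}x_i\bar x_{m+j}\ge\frac{c\,(\val(\mc)-\xi)}{\log N},\]
where $c>0$ is a universal constant.
\end{lemma}
\begin{proof}
Let $\mh$ be the Hermitian matrix with $\Tr(\mh\mx)=\re\sum_{i,j}\mc_{ij}\mx[i,j]$ for all Hermitian $\mx$. We maintain a positive diagonal matrix $\md\succeq\mh$, so that $\val(\mc)\le\Tr\md$. As $\mh$ is supported on its two off-diagonal blocks, we also have $\md\succeq-\mh$. Start with $\md_{aa}=\frac1N+\sum_b|\mh_{ab}|$, which has trace at most $2$. Each phase below either shrinks $\Tr\md$ by a factor $\frac34$ or produces $x$. If $\Tr\md$ falls below $\xi$, we output $x=0$.

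In a phase, let $\mj=\md^{-1/2}\mh\md^{-1/2}$, which has operator norm at most $1$, and let $d_a=\md_{aa}/\Tr\md$. We apply Fact~\ref{fact:mmw} with $\mg_t=\mj-4\mP_t$. To define $\mP_t$, estimate each diagonal entry of $\mz_t$ within a factor $2$, and let $\mP_t$ project onto the coordinates $a$ whose estimate exceeds $32d_a$. These coordinates have total $d$-mass at most $\frac1{16}$, and all others satisfy $[\mz_t]_{aa}\le64d_a$. Let $\mq_t=\id-\mP_t$. Estimate $\rho_t=\Tr(\mq_t\mj\mq_t\mz_t)$ to within $\frac1{32}$, and stop if the estimate is at least $\frac3{32}$.

Suppose the phase does not stop, so that $\rho_t\le\frac18$ for all $t$. For any vector $v$,
\[v^*(\mj-\mq_t\mj\mq_t)v\le2\|\mP_tv\|\|v\|\le4\|\mP_tv\|^2+\tfrac14\|v\|^2.\]
Thus $\Tr(\mg_t\mz_t)\le\rho_t+\frac14\le\frac38$. By Fact~\ref{fact:mmw}, $\mj\preceq\frac12\id+4\bar\mP$, where $\bar\mP$ is the average of the $\mP_t$. We replace $\md$ by $\md(\frac12\id+4\bar\mP)$, which still dominates $\mh$ and has trace at most $\frac34\Tr\md$.

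Suppose instead that the phase stops at $t$, so that $\rho_t\ge\frac1{16}$. For a standard complex Gaussian vector $g$, let $v=\frac18\sqrt{\Tr\md}\;\md^{-1/2}\mq_t\mz_t^{1/2}g$. Then $\E|v_a|^2\le1$ for all $a$, and
\[\E[v^*\mh v]=\frac{\rho_t\Tr\md}{64}\ge\frac{\Tr\md}{1024},\qquad\E[(v^*\mh v)^2]\le\E[(v^*\md v)^2]\le2(\Tr\md)^2.\]
By the Paley--Zygmund inequality and Gaussian tail bounds, with constant probability we have both $v^*\mh v\ge\Tr\md/2048$ and $\|v\|_\infty^2=O(\log N)$. We output the best $x=v/\|v\|_\infty$ among a constant number of draws.

It remains to bound the runtime. There are $O(\log(2/\xi))$ phases of $T_0$ steps each. The exponent defining $\mz_t$ is sparse and has norm $O(\log N)$. So a Taylor series of polylogarithmic degree applies $\mz_t^{1/2}$ to a vector, up to normalization. The trace before normalization, the diagonal entries, and $\rho_t$ are expectations of quadratic forms in the image of a Gaussian vector. By Bernstein's inequality, $O(\log(N/\xi))$ such vectors per step make all the estimates accurate with probability at least $\frac34$.
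\end{proof}

\subsection{Fitting binary labels}\label{ssec:boost}

Call a function of $(i,j,z)$ \emph{simple} if it is the constant $1$, or if it equals $\re(x_i\bar x_{m+j}e^{\ii\theta z})$ for some $x$ with $\|x\|_\infty\le1$ and some $\theta$ in the support of $\omega_q$.

\begin{lemma}\label{lem:boost}
Let $p_\tau=(i_\tau,j_\tau,z_\tau)$ for $\tau\in[S]$ be points with labels $\sigma_\tau\in\{\pm1\}$. Suppose some $\omega_q$-score $s$ is at least $2\gamma$ on the positive points and zero on the negative points. In time $\tO((S+N)/\gamma^2)$ we can find a combination $F$ of $\tO(1/\gamma^2)$ simple functions, with coefficients in $[-1,1]$, such that with probability at least $1-\delta$ we have $\sigma_\tau F(p_\tau)\ge1$ for all $\tau$.
\end{lemma}
\begin{proof}
Start with $F=0$. In each round let $\Phi=\sum_\tau e^{-\sigma_\tau F(p_\tau)}$ and $w_\tau=e^{-\sigma_\tau F(p_\tau)}/\Phi$. We choose a simple function $f$ and add $\alpha f$ to $F$, where $\alpha=\sum_\tau w_\tau\sigma_\tau f(p_\tau)$. By Hoeffding's lemma, this multiplies $\Phi$ by at most $e^{-\alpha^2/2}\le1-\alpha^2/3$.

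If $|\sum_\tau w_\tau\sigma_\tau|\ge\frac12$, choose $f=1$. Otherwise, the inequalities $\sigma_\tau(s(p_\tau)-\gamma)\ge\gamma$ give $\sum_\tau w_\tau\sigma_\tau s(p_\tau)\ge\gamma/2$. By Definition~\ref{def:score}, this implies
\[\E_{\theta\sim\omega_q}\val(\mc^\theta)\ge\frac\gamma2,\qquad\text{where }\mc^\theta_{ij}:=\sum_{\tau:\ (i_\tau,j_\tau)=(i,j)}w_\tau\sigma_\tau e^{\ii\theta z_\tau}.\]
Draw a single $\theta\sim\omega_q$, apply Lemma~\ref{lem:groth} to $\mc^\theta$ with $\xi=\gamma/4$, and let $f$ be the resulting simple function. Then $\E|\alpha|\ge c\gamma/(8\log N)$.

In either case, Jensen's inequality shows that $\E\Phi$ shrinks by a factor $1-\Omega(\gamma^2/\log^2N)$. Initially $\Phi=S$. After $O(\gamma^{-2}\log^2N\log(3S/\delta))$ rounds, Markov's inequality gives $\Phi\le1/e$ with probability at least $1-\delta$, which implies the claim. Each round takes time $\tO(S+N)$.
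\end{proof}

\subsection{Proof of Theorem~\ref{thm:fast}}\label{ssec:fastproof}

Take weights and integers from Lemma~\ref{lem:round}, and let $L=\lceil\log_2(W+1)\rceil$. For a sample $(i,j,y)$, write $y_\ell=\lfloor y/2^\ell\rfloor$. Fix $0\le\ell<L$, and consider the rounded sums $\lfloor a_{ik}/2^\ell\rfloor+\lfloor b_{jk}/2^\ell\rfloor$. Each one of positive weight is at least $y_\ell-1$. Those with $a_{ik}+b_{jk}=y$ lie in $\{y_\ell-1,y_\ell\}$.

Apply Lemma~\ref{lem:lift} to the rounded factors, with $c(\theta)=(1+e^{-\ii\theta})/2$. At integers $-3\le z\le W$, the resulting score is half the total weight of the rounded sums in $\{z-1,z\}$; here we use $q>2W+6$. So it is at least $1/(2h)$ at $y_\ell$, and zero at $y_\ell-2$ and $y_\ell-3$. By Lemma~\ref{lem:boost} with $\gamma=1/(4h)$, we can find $F_\ell$ such that on every sample,
\[F_\ell(i,j,y_\ell)>0,\qquad F_\ell(i,j,y_\ell-2)<0,\qquad F_\ell(i,j,y_\ell-3)<0.\]
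Using the score \eqref{eq:star}, we likewise find $F_\star$ with $F_\star(i,j,y)>0>F_\star(i,j,y-1)$ on every sample. These inequalities hold with margin $1$, so they survive rounding all stored numbers to $\tO(1)$ bits.

To evaluate $\mmh_{ij}$, start with $z_L=0$. For $\ell=L-1,\dots,0$, let $z_\ell$ be the least $z\in\{2z_{\ell+1},\dots,2z_{\ell+1}+3\}$ with $F_\ell(i,j,z)>0$, or $0$ if there is none. Output $z_0$ if $F_\star(i,j,z_0)>0$, and $z_0+1$ otherwise.

We claim that $z_\ell\in\{y_\ell-1,y_\ell\}$ on every sample. This holds for $\ell=L$, as $y_L=0$. If it holds for $\ell+1$, then $2z_{\ell+1}\le y_\ell\le2z_{\ell+1}+3$, and the signs of $F_\ell$ force it for $\ell$. The last step then returns $y$. So $\mmh$ agrees with all the samples.

The $L+1$ calls to Lemma~\ref{lem:boost}, each with failure probability $\delta/(2L+2)$, give the stated runtime and evaluation time. They also give a description length of at most $B=\tO(h^2N)$ bits, where $B$ depends only polylogarithmically on $S$. By a union bound, the probability that some such description has error above $\eps$ and agrees with all the samples is at most $2^{B+1}e^{-\eps S}$. This is at most $\delta/2$ for a suitable $S=\tO(h^2N/\eps)$.\qed

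\section{Lower bounds}\label{sec:lower}

Suppose $m\ge n\ge h$. Any $m\times h$ binary matrix, padded with repeated columns, has min-plus rank at most $h$. The class therefore has VC dimension at least $mh$, so $\Omega(hN)$ mistakes and $\Omega(hN/\eps)$ samples are necessary. Conversely, the rounding in Lemma~\ref{lem:round} shows that an integer matrix of width $h$ is described by $O(hN\log(N+W))$ bits. Predicting by plurality vote among all consistent matrices thus makes $\tO(hN)$ mistakes, in exponential time. We now give evidence that efficient algorithms cannot do this well.

Let $m=n$ and $g=h-1\ge1$. Draw types $\sigma_i,\tau_j\in[g]$ and sign vectors $x_i,y_j\in\{\pm1\}^g$ independently and uniformly, and set
\[\my_{ij}=x_{i,\tau_j}\,y_{j,\sigma_i},\qquad\mm_{ij}=\tfrac12(1-\my_{ij}).\]
Then $\mm$ has width at most $h$. To see this, give row $i$ the value $0$ at the $g$ indices $(\sigma_i,b,x_{i,b})$, and column $j$ the value $0$ at the $g$ indices $(a,\tau_j,y_{j,a})$. They share an index exactly when $\my_{ij}=1$. One further index, common to all rows and columns, supplies the value $1$.

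Let $\Omega$ contain each position independently with probability $p$. Under $\mathbb P$ we observe $\Omega$ and the entries of $\my$ on $\Omega$. Under $\mathbb Q$ we observe $\Omega$ and independent uniform signs.

\begin{theorem}\label{thm:lower}
Let $p\le g^2/(8n)$. Let $f$ be a function of the observation which, for each fixed $\Omega$, is a polynomial of degree at most $D=n/g^4$ in the observed signs. Then $|\E_{\mathbb P}f|\le2^{g^4/4}\sqrt{\E_{\mathbb Q}f^2}$.
\end{theorem}
\begin{proof}
For a set $G$ of positions, let $\my^G=\prod_{(i,j)\in G}\my_{ij}$. Given $\Omega$, the monomials indexed by $G\subseteq\Omega$ are orthonormal under $\mathbb Q$. By Cauchy--Schwarz, $(\E_{\mathbb P}f)^2\le V\cdot\E_{\mathbb Q}f^2$, where
\[V:=\sum_{|G|\le D}p^{|G|}\big(\E\my^G\big)^2\le\sum_{t\le D}\frac{\E\big(p\langle\my,\my'\rangle\big)^t}{t!}.\]
Here $\my'$ is an independent copy of $\my$. The inequality holds because every term in the expansion of the right side is a squared moment, and each set of size $t$ occurs $t!$ times.

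Define vectors indexed by $(a,a',b,b')\in[g]^4$ as follows. The vector $\xi_i$ has entry $x_{i,b}x'_{i,b'}$ when $(a,a')=(\sigma_i,\sigma_i')$, and is zero elsewhere. The vector $\zeta_j$ has entry $y_{j,a}y'_{j,a'}$ when $(b,b')=(\tau_j,\tau_j')$, and is zero elsewhere. These $2n$ vectors are independent and symmetric, with norm $g$ and covariance $\id/g^2$. Moreover $\langle\xi_i,\zeta_j\rangle=\my_{ij}\my'_{ij}$. Writing $\xi=\frac g{\sqrt n}\sum_i\xi_i$ and $\zeta=\frac g{\sqrt n}\sum_j\zeta_j$, we get $p\langle\my,\my'\rangle=\frac{pn}{g^2}\langle\xi,\zeta\rangle$.

For a unit vector $v$, the variable $\langle v,\xi\rangle$ is a sum of independent symmetric terms, each bounded by $g^2/\sqrt n$, with total variance $1$. Hence $\E\cosh(\lambda\langle v,\xi\rangle)\le e^{\lambda^2}$ for $0\le\lambda\le\sqrt n/g^2$. For even $t$ with $2\le t\le D$, the choice $\lambda=\sqrt{t/2}$ gives
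\[\E\langle v,\xi\rangle^t\le t!\,(2e/t)^{t/2}\le(2e)^{t/2}\,(t-1)!!.\]
The right side is the $t$-th moment of a centered Gaussian with variance $2e$, and all odd moments vanish. The same holds for $\zeta$. So replacing $\xi$, and then $\zeta$, by an independent Gaussian vector with covariance $2e\,\id$ can only increase the moments in our bound on $V$. Letting $\xi_0,\zeta_0$ be independent standard Gaussian vectors in dimension $g^4$, we conclude that
\[V\le\E\exp\Big(\frac e4\langle\xi_0,\zeta_0\rangle\Big)=\Big(1-\frac{e^2}{16}\Big)^{-g^4/2}\le2^{g^4/2}.\qedhere\]
\end{proof}

Fix $h$, take $p=g^2/(8n)$, and let $n\to\infty$. Applied to $f-\E_{\mathbb Q}f$, the theorem says that the two means of $f$ differ by $O(1)$ standard deviations under $\mathbb Q$. That is, $f$ does not strongly separate $\mathbb P$ from $\mathbb Q$. On the other hand, suppose a learner reaches error $\frac14$ from $g^2n/20$ uniform samples with probability $1-o(1)$. Training it on part of $\Omega$ and testing it on the rest would distinguish $\mathbb P$ from $\mathbb Q$ with probability $1-o(1)$. The low-degree heuristic \cite{Hop18,KWB19} therefore predicts that no such learner runs in polynomial time. This prediction is not a theorem about all algorithms; what we prove is Theorem~\ref{thm:lower}.

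\appendix
\section{Effective width of random factors}\label{app:random}

In this section we show that randomly ordered factors have effective width $\tO(\sqrt r)$. This includes factors with independent, identically distributed entries from any distribution.

\begin{lemma}\label{lem:random}
Let $\ma\in\R^{m\times r}$ and $\mb\in\R^{n\times r}$ be arbitrary, with $r\le N$. Apply an independent uniformly random permutation to the entries of each row, and define $\mm$ by \eqref{eq:minplus}. With probability at least $1-1/N$, the effective width of $\mm$ is $O(\sqrt{r\log^3N})$.
\end{lemma}
\begin{proof}
Let $\rho_i(k)$ be the position of $\ma_{ik}$ when row $i$ is sorted increasingly, with ties broken before permuting. Define $\rho'_j(k)$ in the same way for $\mb$. These are independent uniform permutations of $[r]$. So the sets $\{k:\rho_i(k)\le a\}$ and $\{k:\rho'_j(k)\le b\}$ are disjoint with probability at most $e^{-ab/r}$. By a union bound, with probability at least $1-1/N$ they intersect for all $i,j,a,b$ with $ab\ge5r\ln N$.

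Fix $(i,j)$, and let $k$ be the tight index with the least $\rho_i(k)$. No index precedes $k$ in both orders, since it would also be tight. Hence $(\rho_i(k)-1)(\rho'_j(k)-1)<5r\ln N$, and so $\rho_i(k)\rho'_j(k)=O(r\log N)$. The weights $u_{ik}=((1+\ln r)\rho_i(k))^{-1/2}$ and $v_{jk}=((1+\ln r)\rho'_j(k))^{-1/2}$ have norm at most $1$, and they satisfy Definition~\ref{def:width} with the stated bound.
\end{proof}

For integer matrices of this form, Theorem~\ref{thm:exact} gives $O(rN\log^3N)$ mistakes, still in an adversarial order. This is optimal up to logarithmic factors when $m\ge n\ge r$. Indeed, let $\ma$ consist of independent uniform bits, and let each row of $\mb$ be a random permutation of $(0,1,\dots,1)$. Then each column of $\mm$ is a random column of $\ma$, so in expectation $\mm$ contains $\Omega(rN)$ independent bits.

\end{document}
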